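# MEANS OF NONEXPANSIVE SEMI-GROUPS IN HILBERT SPACES AS UNIFORM APPROXIMATE FIXED POINTS: AN EXACT CRITERION AND ITS OPTIMAL MODULUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many iterative methods for nonexpansive semi-groups rely on the fact that long Cesàro means are approximate fixed points, uniformly in the initial point. We determine all sequences of averaging measures that have this property for every nonexpansive semi-group on a bounded closed convex subset of a Hilbert space. The criterion is that a weighted maximal Fourier transform tends to zero. It is strictly weaker than asymptotic invariance in total variation, and strictly stronger than the criterion for linear semi-groups. If the transform is at most $s\le 1/2$, the residual is $O(1/\sqrt{\log(1/s)})$ times the distance from the initial point to a common fixed point. Infinite-dimensional examples show that this order is optimal.

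*2020 Mathematics Subject Classification:* 47H20, 47H25, 47H09, 42A38.

*Keywords:* Nonexpansive semi-groups, ergodic means, approximate fixed points, maximal Fourier transform.

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A *nonexpansive semi-group* on $C$ is a family $\mathcal S=\{S(t):t\ge0\}$ of self-mappings of $C$ such that:

(i) $S(0)=I$ and $S(s+t)=S(s)S(t)$;

(ii) $\|S(t)x-S(t)y\|\le\|x-y\|$;

(iii) every orbit $t\mapsto S(t)x$ is continuous.

Its set of common fixed points is written $F(\mathcal S)$. A probability measure $\mu$ on $[0,\infty)$ defines the *mean*
$$S_\mu x=\int S(t)x\,d\mu(t)\in C .$$

In 1997, Shimizu and Takahashi [1] showed that if $C$ is bounded and $\mu_n$ is uniform on $[0,t_n]$ with $t_n\to\infty$, then for each $h>0$
$$\lim_{n\to\infty}\sup_{x\in C}\|S(h)S_{\mu_n}x-S_{\mu_n}x\|=0. \tag{1.1}$$
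This is a substitute for strong convergence of the means. Baillon's ergodic theorem [2] gives only weak convergence; see [3] for recent counterexamples to strong convergence.

In 2013, Ye and Huang [4] combined these means with the resolvent of a mixed equilibrium problem and a family of strict pseudo-contractions, in order to minimize a function over the common solutions. Their argument uses (1.1) together with
$$\lim_{n\to\infty}\sup_{x\in C}\|S_{\mu_{n+1}}x-S_{\mu_n}x\|=0 \tag{1.2}$$
on bounded sets. It is natural to ask which measures have these two properties.

The standard sufficient condition for (1.1) is asymptotic invariance in total variation,
$$\|\mu_n*\delta_h-\mu_n\|\to0. \tag{1.3}$$
Conditions of this type go back to Brézis and Browder [5]; see also [6, 7]. For linear semi-groups the Fourier transform decides such questions, as in the theorem of Blum and Eisenberg [8]. By unitary dilation [9], (1.1) holds on the unit ball for all linear contraction semi-groups exactly when
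$$\sup_{\xi\in\mathbb R}|e^{\mathrm ih\xi}-1|\,|\widehat{\mu_n}(\xi)|\to0. \tag{1.4}$$
To our knowledge, no necessary and sufficient condition for (1.1) has been published in the nonlinear case.

We give such a condition here. For a finite real measure $\sigma$ and a probability measure $\mu$, put
$$\sigma^*(\xi)=\sup_I\Big|\int_Ie^{\mathrm i\xi t}d\sigma(t)\Big|,\qquad \|\sigma\|_*=\sup_\xi\sigma^*(\xi),\qquad \Lambda_h(\mu)=\sup_\xi|e^{\mathrm ih\xi}-1|\,\mu^*(\xi),$$
where $I$ runs over all intervals, including points and half-lines. We prove the following for semi-groups in Hilbert spaces.

- Property (1.1) holds for all semi-groups on bounded sets $C$ if and only if $\Lambda_h(\mu_n)\to0$. The corresponding criterion for (1.2) is $\|\mu_{n+1}-\mu_n\|_*\to0$.
- If $p\in F(\mathcal S)$, the residual in (1.1) is at most an absolute constant times $\|x-p\|\,\Phi(\Lambda_h(\mu_n))$, where
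$$\Phi(s)=\big(\log(2+1/s)\big)^{-1/2},\qquad \Phi(0)=0 .$$
- The modulus $\Phi$ is optimal in the worst case. In particular, no power of $\Lambda_h$ can replace it.
- Condition (1.3) is not necessary for (1.1), and condition (1.4) is not sufficient.

The upper bounds use the classical variance identity of nonlinear ergodic theory and a Hilbert matrix test, as in the work of Kwapień and Pełczyński [10] on triangular truncation. In the examples we prescribe an orbit and then extend the mapping, following Genel and Lindenstrauss [11].

## 2. Preliminaries

We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$. Measures are Borel, $\|\sigma\|$ is the total variation, and $\widehat\sigma(\xi)=\int e^{\mathrm i\xi t}d\sigma(t)$. The function $\Phi$ is increasing, and $\Phi(2s)\lesssim\Phi(s)$.

Positive definiteness is meant in the non-strict sense. It is preserved by sums, mixtures and pointwise products. Every real positive definite kernel is the Gram kernel of a family of vectors.

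**Lemma 2.1.** (Kirszbraun, Valentine [12]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.2.** *Let $T:C\to C$ be nonexpansive with $Tp=p$. There is a nonexpansive semi-group on $L^2([0,1);C)$ which fixes the constant function $p$, and for which $S(n)$ acts as $T^n$ on constant functions.*

*Proof.* Extend $f\in L^2([0,1);C)$ to $[0,\infty)$ by $f(y+1)=Tf(y)$, and let $S(t)f$ be the restriction of $f(\cdot+t)$ to $[0,1)$. Nonexpansiveness follows from that of $T$, and continuity from the continuity of translations in $L^2$. □

**Definition 2.1.** A continuous curve $v$ from $[0,\infty)$ to the unit sphere of a Hilbert space is *coherent* if $G(s,t)=\langle v(s),v(t)\rangle$ is nonnegative and $r\mapsto G(s+r,t+r)$ is nondecreasing for all $s,t$.

**Lemma 2.3.** *A Lipschitz coherent curve $v$ is an orbit of a nonexpansive semi-group which fixes $0$ and acts on a closed convex subset of the unit ball.*

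*Proof.* Differentiating $\|v(s+r)-v(t+r)\|^2$ and $\|v(t)\|^2$ shows that $(0,0)$ and the pairs $(v(t),-v'(t))$ form a monotone set. Extend it to a maximal monotone operator $A$. By [13, Chapters II and III], $\overline{D(A)}$ is convex, and $A$ generates a nonexpansive semi-group on it whose orbits include all strong solutions of $w'+Aw\ni0$. Both $v$ and $0$ are such solutions. Now intersect $\overline{D(A)}$ with the unit ball. □

**Lemma 2.4.** *Let $v$ be coherent and $\ell>0$. Let $\nu$ be a positive measure on $[\ell,\infty)$ of mass at most $1$, which gives mass at most $\eta$ to every closed interval of length $\ell$.*

(1) *For $y,y'\ge-\ell$,*
$$\int\big[G(a+\ell+y,a+\ell+y')-G(a+y,a+y')\big]d\nu(a)\le\eta .$$

(2) *For every finite real measure $\rho$ on $[0,\ell]$,*
$$\int\Big\|\int v(a+y)\,d\rho(y)\Big\|^2d\nu(a)\le2\sup|\widehat\rho|^2+\eta\|\rho\|^2 .$$

(3) *Let $L\ge2$ and $0\le t_0\le m_1\le t_1\le\dots\le m_L\le t_L=t_0+\ell$. Put $g_a(t,m)=G(t,a+t-m)$. Then*
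$$\frac1L\sum_{i=1}^L\int\big[g_a(t_i,m_i)-g_a(t_{i-1},m_i)\big]d\nu(a)\lesssim\frac1{\log L}+\sqrt\eta .$$

*Proof.* (1) The function $\phi(a)=G(a+y,a+y')$ is nondecreasing with values in $[0,1]$. By Fubini's theorem, the integral equals $\int\nu([r-\ell,r))\,d\phi(r)\le\eta$.

(2) Let $w(a)$ be the inner integral. Plancherel's theorem, applied to $v\mathbf 1_{[a,a+2\ell]}$, gives
$$\frac1\ell\int_0^\ell\|w(a+r)\|^2dr\le2\sup|\widehat\rho|^2 .$$
For $0\le r\le\ell$, the difference $\|w(a)\|^2-\|w(a+r)\|^2$ is at most the integral of the bracket in (1) against $|\rho|\otimes|\rho|$. Average over $r$ and use (1).

(3) Put $t_j=t_0$ for $j<0$ and $t_j=t_L$ for $j>L$. For $1\le i\le L$ let
$$b_{ji}=\frac1{2(j-i)+1}\quad\text{if } -L\le j-i<L,$$
and $b_{ji}=0$ otherwise. This matrix has at most $3L$ nonzero rows. Its operator norm is $\lesssim1$, because the partial sums of $\sum_k\sin((2k-1)x)/(2k-1)$ are uniformly bounded [14]. Let $\Sigma=\sum_{k=1}^L(2k-1)^{-1}\gtrsim\log L$. Since $g_a(t,m)$ is nondecreasing in $t$,
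$$\sum_jb_{ji}g_a(t_j,m_i)=\sum_{k=1}^L\frac{g_a(t_{i+k-1},m_i)-g_a(t_{i-k},m_i)}{2k-1}\ge\Sigma\,\big[g_a(t_i,m_i)-g_a(t_{i-1},m_i)\big]. \tag{2.1}$$
Set
$$V_j=\sum_ib_{ji}v(a+t_j-m_i),\qquad V_j^0=\sum_ib_{ji}v(a+t_0-m_i).$$
The sum over $i$ of the left side of (2.1) is $\sum_j\langle v(t_j),V_j\rangle\le\sum_j\|V_j\|$. The norm bound gives $\sum_j\|V_j^0\|^2\lesssim L$. Expanding the squares, and using (1) and $\sum_i|b_{ji}|\le2\Sigma$, we get
$$\int\big(\|V_j\|^2-\|V_j^0\|^2\big)d\nu\le4\Sigma^2\eta .$$
Hence $\int\sum_j\|V_j\|\,d\nu\lesssim L(1+\Sigma\sqrt\eta)$ by the Cauchy–Schwarz inequality. Divide by $L\Sigma$. □

The remaining definition and lemma are needed only to prove optimality.

**Definition 2.2.** For a kernel $K$ on $\mathbb N=\{1,2,\dots\}$, put $\nabla K(m,n)=K(m+1,n+1)-K(m,n)$. We call $K$ *admissible* if it is real and positive definite, and $\nabla K(m,n)\ge0$ for all $m<n$.

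**Lemma 2.5.** *Let $M\ge2$ and $J\subset\{1,\dots,2M\}$. Suppose that numbers $c(d)\ge0$ and sets $F(d)\subset J$ are such that*
$$\gamma_x(d)=c(d)\prod_{j\in F(d)}x_j$$
*is positive definite on $\mathbb Z$, with $\gamma_x(0)=1$, for every $x\in[0,1]^J$. Let $\tau:\mathbb N\to[0,3M]$ be nondecreasing and concave. Then there is an admissible $K$ such that, with $d=n-m$, we have $0\le K(m,n)\le c(d)$ and*
$$\nabla K(m,n)\gtrsim 2^{-|F(d)|}c(d)\,\frac{\tau(m+1)-\tau(m)}{\log M}$$
*whenever $\tau(m),\tau(m+1)\in[j-1,j+1]$ for some $j\in F(d)$.*

*Proof.* Let $N=9M^2$. The probability measure $d\varpi=(e^{-\xi}-e^{-N\xi})\,d\xi/(\xi\log N)$ on $(0,\infty)$ has cosine and sine transforms
$$\kappa(t)=\frac1{2\log N}\log\frac{N^2+t^2}{1+t^2},\qquad\lambda(t)=\frac{\arctan t-\arctan(t/N)}{\log N}.$$
Here $\kappa$ is nonnegative and decreases with $|t|$. The function $\lambda$ increases on $[-3M,3M]$, and $\lambda'\gtrsim1/\log M$ on $[-1,1]$.

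Apply an isonormal Gaussian process to the unit vectors $(\cos t\xi,\sin t\xi)$ and $(-\sin t\xi,\cos t\xi)$ of $L^2(\varpi;\mathbb R^2)$. We obtain jointly Gaussian standard variables $W_t,W_t'$ with $\mathbb EW_sW_t=\kappa(s-t)$ and $\mathbb EW_sW'_t=\lambda(s-t)$. Let $f(y)=\frac34+\frac1{2\pi}\arctan y\in(\frac12,1)$ and $x_j=f(W_j')$. The kernel
$$K(m,n)=\mathbb E\big[e^{W_{\tau(m)}+W_{\tau(n)}-2}\gamma_x(n-m)\big]$$
is positive definite. For centered jointly Gaussian $Z,Y$ one has $\mathbb E[e^Z\phi(Y)]=e^{\mathbb EZ^2/2}\,\mathbb E\phi(Y+\mathbb E[ZY])$. Therefore
$$K(m,n)=e^{\kappa(\tau(m)-\tau(n))-1}\,c(d)\,\mathbb E\prod_{j\in F(d)}f\big(W_j'+\lambda(\tau(m)-j)+\lambda(\tau(n)-j)\big).$$
No factor decreases when $m$ and $n$ both increase by $1$; for the exponential factor this follows from the concavity of $\tau$. The lower bound follows by keeping only the increase of the $j$-th factor, since $\mathbb Ef'(W_j'+y)\gtrsim1$ for $|y|\le2$. □

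## 3. Main Results

Let $Q_h(\mu)=\sup_a\mu([a,a+h])$ be the concentration function of $\mu$.

**Theorem 3.1.** *Let $\mathcal S$ be a nonexpansive semi-group on a closed convex subset $C$ of a real Hilbert space. Let $p\in F(\mathcal S)$, $x\in C$, $R=\|x-p\|$ and $h>0$. Let $\mu$ be a probability measure and $\sigma$ a real measure with $\|\sigma\|\le1$, both on $[0,\infty)$. Then*
$$\|S(h)S_\mu x-S_\mu S(h)x\|\lesssim R\,\Phi(Q_h(\mu)), \tag{3.1}$$
$$\Big\|\int(S(t)x-p)\,d\sigma(t)\Big\|\lesssim R\,\Phi(\|\sigma\|_*), \tag{3.2}$$
$$\|S(h)S_\mu x-S_\mu x\|\lesssim R\,\Phi(\Lambda_h(\mu)). \tag{3.3}$$

*Proof.* We may take $p=0$ and $R=1$. Put $u(t)=S(t)x$, and define a curve in the Hilbert sum of the tensor powers of $H$ by
$$v(t)=e^{-\|u(t)\|^2/2}\bigoplus_{k\ge0}\frac{u(t)^{\otimes k}}{\sqrt{k!}} .$$
Its Gram kernel is $G(s,t)=e^{-\|u(s)-u(t)\|^2/2}\ge e^{-2}$, so $v$ is coherent. The argument has four steps.

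**Step 1.** We decompose an arbitrary probability measure $\mu$ whose atoms have mass less than $1/L$, where $L\ge2$ is an integer.

The nondecreasing function $\theta(\alpha)=\inf\{t\ge0:\mu([0,t])\ge\alpha\}$ carries Lebesgue measure on $[0,1)$ to $\mu$. For $1\le k<L$ let
$$A_k=\Big(\frac{k-1}L,\frac kL\Big),\qquad I_k=\Big[\theta\Big(\frac{k-1}L\Big),\theta\Big(\frac kL\Big)\Big].$$
The intervals $I_k$ have disjoint interiors and positive lengths $\ell_k$. Choose a total order $\prec$ on the indices along which $\ell_k$ is nondecreasing. Put
$$B_k=\Big\{\beta\in\bigcup_{k'\succ k}A_{k'}:\theta(\beta)\ge\ell_k\Big\},\qquad\Omega=\bigcup_kA_k\times B_k ,$$
and let $\nu_k$ be the image under $\theta$ of Lebesgue measure on $B_k$.

A closed interval of length $\ell_k$ meets at most three of the $I_{k'}$ with $k'\succ k$. Thus Lemma 2.4 applies to $\nu_k$ with $\ell=\ell_k$ and $\eta=3/L$. For the same reason, the condition $\theta(\beta)\ge\ell_k$ removes measure at most $3/L$. So $\Omega$ and its reflection in the diagonal are disjoint, and they cover the unit square up to measure $9/L$.

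Divide every $A_k$ into $L$ equal *cells*. For $\alpha$ in a cell $(\alpha^-,\alpha^+)$, write $t^\pm=\theta(\alpha^\pm)$. On $\Omega$ define
$$\Delta(\alpha,\beta)=g_{\theta(\beta)}(t^+,\theta(\alpha))-g_{\theta(\beta)}(t^-,\theta(\alpha))\ge0 .$$
Apply Lemma 2.4(3) with $m_i=\theta(\alpha_i)$, where $\alpha_i$ lies in the $i$-th cell of $A_k$. Averaging over the $\alpha_i$ and summing over $k$, we obtain
$$\iint_\Omega\Delta\lesssim\frac1{\log L}. \tag{3.4}$$

**Step 2.** We prove (3.1).

Let $q=Q_h(\mu)$. The estimate is trivial for $q>1/8$. Otherwise use Step 1 with $L=\lfloor q^{-1/3}\rfloor$.

Put $z=S_\mu x$ and $z'=S_\mu S(h)x$. Let $V$ and $V'$ be the variances of $u(t)$ and $u(t+h)$ under $\mu$. Then
$$\|S(h)z-z'\|^2=\int\|S(h)z-u(t+h)\|^2d\mu(t)-V'\le V-V'.$$
Since $V=\frac12\iint\|u(s)-u(t)\|^2d\mu\,d\mu$, and similarly for $V'$, it follows that
$$\|S(h)z-z'\|^2\le e^2\iint D\,d\mu\,d\mu,\qquad D(s,t)=G(s+h,t+h)-G(s,t)\in[0,1].$$

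We have $D(m,a)=g_a(m+h,m)-g_a(m,m)$. So $D(\theta(\alpha),\theta(\beta))\le\Delta(\alpha,\beta)$ on $\Omega$ whenever $\theta(\alpha)+h\le t^+$. The remaining $\alpha$ have measure at most $L^2q\le1/L$. By symmetry and (3.4),
$$\iint D\,d\mu\,d\mu\lesssim\frac1{\log L}\lesssim\Phi(q)^2 .$$

**Step 3.** We prove (3.2).

Let $s=\|\sigma\|_*$; we may assume $0<s\le1/8$. Put $d\sigma'=e^{(\|u(t)\|^2-1)/2}d\sigma$. The weight is nonincreasing with values in $(0,1]$, so it is an average of indicators of intervals. Hence $\|\sigma'\|\le1$ and $\|\sigma'\|_*\le s$. The component $k=1$ of $v$ shows that
$$\Big\|\int u\,d\sigma\Big\|^2\le e\,\Big\|\int v\,d\sigma'\Big\|^2 .$$

Complete $|\sigma'|$ to a probability measure $\mu$ by adding an atomless measure. Then $\sigma'=\chi\mu$ with $|\chi|\le1$, and the atoms of $\mu$ have mass at most $s$. Use Step 1 with $L=\lfloor s^{-1/3}\rfloor$. On $\Omega$ we have
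$$\big|G(\theta(\alpha),\theta(\beta))-g_{\theta(\beta)}(t^+,\theta(\alpha))\big|\le\Delta(\alpha,\beta).$$
Consequently
$$\Big\|\int v\,d\sigma'\Big\|^2\le\frac9L+2\iint_\Omega\Delta+2\sum_k\sum_{A\subset A_k}\int\Big\|\int v(a+y)\,d\rho_A(y)\Big\|\,d\nu_k(a). \tag{3.5}$$
Here $A$ runs over the cells, and $\rho_A$ is the image of $\chi(\theta(\alpha))\,d\alpha$ on $A$ under $\alpha\mapsto t^+-\theta(\alpha)\in[0,\ell_k]$.

Up to reflection and translation, $\rho_A$ consists of the restriction of $\sigma'$ to $(t^-,t^+)$ and fractions of the atoms of $\sigma'$ at $t^\pm$. Thus $|\widehat{\rho_A}|\le3s$ and $\|\rho_A\|\le L^{-2}$. By Lemma 2.4(2), each summand in (3.5) is $\lesssim s+L^{-5/2}$. There are at most $L^2$ summands, so their sum is $\lesssim L^{-1/2}$. Now (3.4) gives (3.2).

**Step 4.** We prove (3.3).

If $I$ has length $h$ and $\xi=1/h$, then $|\int_Ie^{\mathrm i\xi t}d\mu|\ge\cos(\frac12)\mu(I)$. Therefore
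$$Q_h(\mu)\le\Lambda_h(\mu)/\sin1\le\tfrac32\Lambda_h(\mu). \tag{3.6}$$
For any interval $I$, the symmetric difference of $I$ and $I-h$ lies in two closed intervals of length $h$. Hence $\sigma=\frac12(\mu*\delta_h-\mu)$ satisfies
$$\|\sigma\|_*\le\tfrac12\Lambda_h(\mu)+Q_h(\mu)\le2\Lambda_h(\mu). \tag{3.7}$$
Since $z'-z=2\int u\,d\sigma$, the estimates (3.1) and (3.2) imply (3.3). □

The next theorem gives lower bounds for each individual measure.

**Theorem 3.2.** *Fix $\mu$, $\sigma$ and $h$ as in Theorem 3.1. Take the supremum over all Hilbert spaces, all nonexpansive semi-groups fixing $p=0$ on closed convex subsets $C$ of the unit ball, and all $x\in C$. For the left side of (3.2) this supremum is at least $\|\sigma\|_*/3$. For the left side of (3.3) it is at least $\Lambda_h(\mu)/8$.*

*Proof.* Fix $a\ge0$ and $\xi\ne0$. Let $Y$ be a curve with $\langle Y(s),Y(t)\rangle=e^{-(s-t)^2}$. For $k\ge1$, the curve
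$$u(t)=2^{-1/2}(1,\cos\xi t,\sin\xi t)\otimes Y(k\min\{t,a\})$$
is Lipschitz and coherent. By Lemma 2.3 it is the orbit of $x=u(0)$. For a real measure $\rho$ put $c_\rho=\int_{[a,\infty)}e^{\mathrm i\xi s}d\rho(s)$. For $t\ge a$ and $r>0$, dominated convergence gives
$$\lim_{k\to\infty}\Big\langle\int u\,d\rho,\;u(t)-u(t+r)\Big\rangle=\tfrac12\operatorname{Re}\big[c_\rho e^{-\mathrm i\xi t}(1-e^{-\mathrm i\xi r})\big].$$
For a suitable $t\ge a$ the right side is $\frac12|c_\rho|\,|e^{\mathrm i\xi r}-1|$.

Taking $\rho=\sigma$ and $r=\pi/|\xi|$, we see that the first supremum is at least $|c_\sigma|/\sqrt2$.

Next let $z=S_\mu x$ and $\varepsilon=\|S(h)z-z\|$. Expanding $\|S(h)z-u(t+h)\|^2\le\|z-u(t)\|^2$ gives $\langle z,u(t)-u(t+h)\rangle\le2\varepsilon$. So the second supremum is at least $\frac14|c_\mu|\,|e^{\mathrm i\xi h}-1|$.

Finally, $\rho^*(\xi)\le2\sup_a|c_\rho|$, and the case $\xi=0$ follows by continuity of $c_\rho$ in $\xi$. □

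**Theorem 3.3.** *Let $0<s\le1$ and $h>0$. For each of (3.1), (3.2) and (3.3), there is an example in $\ell^2$ in which the argument of $\Phi$ is at most $s$ and the left side is $\gtrsim R\,\Phi(s)>0$. For $h=1$, the same holds for the iterates of a single nonexpansive mapping, with finitely supported measures on the integers.*

*Proof.* By Lemma 2.2 and rescaling of time, it suffices to treat a single mapping. Let $M=2^b$ be large. For $0\le i\le M$ put
$$N_i=6^MM^{2bi},\qquad P_i=4N_MM^{4i},\qquad U_i=M^3P_i .$$
We shall construct an orbit which acquires a fixed component of size about $(\log M)^{-1/2}$ at exactly $M^2$ prescribed times.

**Step 1.** We choose the times.

For $1\le i\le M$ and $M\le k<2M$, let $a_{ik}=kP_i+r_{ik}$, where the $r_{ik}$ are independent and uniform on $\{0,\dots,N_i-1\}$. Put $E_i=\{a_{ik}\}_k$ and $E=\bigcup_iE_i$, and let $\mu$ be uniform on $E$. A *word* of $E_i$ is a sum $\sum_k\epsilon_ka_{ik}$ with $\epsilon_k\in\{-1,0,1\}$. Its *length* is the number of nonzero $\epsilon_k$. With probability tending to $1$ as $M\to\infty$:

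(a) for each $i$, different choices of $(\epsilon_k)$ give different words;

(b) for each $i$, every word of $E_i$ of length between $1$ and $b$ has absolute value at least $2MN_{i-1}$;

(c) $\Lambda_1(\mu)\le3M^{-1/3}$.

Indeed, (a) fails with probability at most $M(5/6)^M$, and (b) with probability at most $4M^2(2M+1)^bM^{-2b}$.

For (c), note that $|e^{\mathrm i\xi}-1|\,|\mathbb Ee^{\mathrm i\xi a_{ik}}|\le2/N_i$. The order of the $a_{ik}$ is deterministic, so an interval selects one of at most $M^4$ runs of indices. For a fixed run and a fixed $\xi$, Hoeffding's inequality gives
$$\mathbb P\Big(\Big|M^{-2}\sum\big(e^{\mathrm i\xi a_{ik}}-\mathbb Ee^{\mathrm i\xi a_{ik}}\big)\Big|>M^{-1/3}\Big)\le4e^{-M^{4/3}/4}.$$
Up to an error $4/M$, it is enough to take $\xi$ in a grid of mesh $(M^2P_M)^{-1}$ in $[0,2\pi]$. This grid has $e^{O(Mb^2)}$ points, so a union bound proves (c). Fix a set $E$ satisfying (a)–(c).

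In the next two steps we construct an admissible kernel $K$ with $K(n,n)\lesssim1$ and
$$\nabla K(a+j,a'+j)\gtrsim\frac1{P_i\log M}\qquad\big(a\in E_i,\ a<a'\in E,\ P_i/4\le j<P_i/2\big). \tag{3.8}$$
Admissible kernels can be added, so the cases $a'\in E_i$ and $a'\notin E_i$ may be treated separately.

**Step 2.** We obtain (3.8) for $a'\in E_i$.

Apply Lemma 2.5 with $\tau(n)=\min\{n/P_i,3M\}$ to the Fourier coefficients of the Riesz product $\prod_k(1+x_k\cos a_{ik}\xi)$. By (a), these have the required form, with $c(d)=2^{-l}$ for a word $d$ of length $l$, and $c(d)=0$ if $d$ is not a word. The resulting kernel $H_i$ satisfies (3.8) within $E_i$.

Let $\varphi_i$ be $0$ before $P_i$, be $1$ on $[P_i,U_i]$, decrease linearly to $0$ on $[U_i,2U_i]$, and vanish afterwards. These functions have disjoint supports. So
$$K'(m,n)=\sum_i\varphi_i(m)\varphi_i(n)H_i(m,n)$$
is positive definite, has diagonal at most $1$, and satisfies (3.8) within each $E_i$. For $d>0$, the increment $\nabla K'(m,m+d)$ can be negative only if $d$ is a word of some $E_i$ and $U_i/2\le m\le2U_i$. If that word has length $l$, then
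$$\nabla K'(m,m+d)\ge-2^{1-l}/U_i . \tag{3.9}$$

To compensate for these losses, consider numbers $0<\ell_0<\dots<\ell_M$ with $\ell_i\le U_i/2$. Let $\zeta$ be uniform on $[\frac12,3]$. Let $V$ be a concave piecewise linear function whose slope starts at $1/\ell_0$ and changes to $1/\ell_i$ at $\zeta U_i$, for $1\le i\le M$. The kernel $\mathbb Ee^{-|V(m)-V(n)|}$ is admissible. For $U_i/2\le m\le2U_i$ and $2\ell_{i-1}\le d\le\ell_i$, integration in $\zeta$ shows that its increment at $(m,m+d)$ is
$$\frac{e^{-d/\ell_i}-e^{-d/\ell_{i-1}}}{5U_i/2}\gtrsim\frac1{U_i}.$$

There are three kinds of positive words $d$ of $E_i$.

- If $\sum\epsilon_kk\ne0$, then $P_i/2\le d\le2M^2P_i$. Use the kernel above with $\ell_i=2M^2P_i$.
- If $\sum\epsilon_kk=0$ and $l\le b$, then $2MN_{i-1}\le d\le MN_i$ by (b). Use it with $\ell_i=MN_i$.
- If $l>b$, the loss in (3.9) is at most $1/(MU_i)$. Use the admissible kernel $\vartheta(\min\{m,n\})$. Here $\vartheta(1)=0$, and $\vartheta(m+1)-\vartheta(m)$ is $1/(MU_i)$ for $m\in[U_i/2,2U_i]$, $1\le i\le M$, and is $0$ otherwise. Note that $\vartheta\le2$.

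Adding absolute multiples of these three kernels to $K'$ makes it admissible.

**Step 3.** We obtain (3.8) for $a'\notin E_i$.

Call $d$ *regular* if $d=d_0+\sum_{j=1}^Md_jP_j$ with integer digits satisfying $|d_0|<P_0$ and $|d_j|<4M$. The digits are unique. The partial sums $d^{(j)}=d_0+d_1P_1+\dots+d_jP_j$ satisfy $|d^{(j)}|<5MP_j$. Hence
$$d^{(j)}=d\ \text{ if }|d|\le3MP_j,\qquad |d^{(j)}|\le5M^{-3}P_j\ \text{ if }d_j=0. \tag{3.10}$$
For regular $d$ put $F(d)=\{j\ge1:d_j\ne0\}$ and
$$c(d)=\Big(1-\frac{|d_0|}{P_0}\Big)\prod_{j=1}^M\Big(1-\frac{|d_j|}{4M}\Big),\qquad\gamma(d)=2^{-|F(d)|}c(d).$$
For other $d$ put $c(d)=\gamma(d)=0$. The functions $\gamma_x$ of Lemma 2.5 are then the Fourier coefficients of products of nonnegative trigonometric polynomials, one for each digit. Each factor is a dilated convex combination of $1$ and a Fejér kernel. So $\gamma_x$ is positive definite, and it remains so when multiplied by any character $\exp(\mathrm i\sum_{j\ge0}\theta_jd_j)$ of the digits.

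Apply Lemma 2.5 with the piecewise linear $\tau$ which has $\tau(0)=0$ and $\tau(4MP_i)=i$ for $1\le i\le M$, and is constant afterwards. We get an admissible $K_1$ with
$$\nabla K_1(m,m+d)\gtrsim\frac{\gamma(d)}{MP_i\log M}\qquad\text{if } d_i\ne0\text{ and }P_i/4\le m\le3MP_i. \tag{3.11}$$
This is smaller than (3.8) by a factor $M$. A second kernel will concentrate the increase at the required times.

Let $\Psi$ be the piecewise linear function with support $[\frac14,\frac M4]$ and a single peak $\Psi(\frac34)=1$. Then
$$\Psi(t)=\int e^{\mathrm it\xi}\psi(\xi)\,d\xi,\qquad|\psi(\xi)|\lesssim\min\{M,|\xi|^{-1},|\xi|^{-2}\}.$$
Take $\eta=c_1/\log M$, with $c_1>0$ an absolute constant so small that $\varrho=\eta\|\psi\|_1\le\frac14$. Put $\varpi=\eta|\psi|\,d\xi+(1-\varrho)\delta_0$ and $\Theta=\widehat\varpi$. Then $\frac12\le\Theta\le1$ and $1-\Theta(t)\lesssim|t|$. Let $g=\psi/|\psi|$ almost everywhere, with $g(0)=0$, so that
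$$\int g(\xi)e^{\mathrm it\xi}d\varpi=\eta\Psi(t),\qquad\int|g|^2d\varpi=\varrho .$$
Let $\chi$ be the trapezoidal function with support $[M/2,3M]$ which equals $1$ on $[M,2M]$. The functions $\chi_i(m)=\chi(m/P_i)$ have disjoint supports. Put $w_m=1+\sum_i\chi_i(m)g(\xi_i)e^{\mathrm i\xi_im/P_i}$. With $d=n-m$, the kernel
$$\gamma(d)\int w_m\overline{w_n}\prod_{j=1}^Me^{\mathrm i\xi_jd^{(j)}/P_j}\,d\varpi^{\otimes M}(\xi)$$
is positive definite. It equals
$$\Gamma(d)+X(m,n)+X(n,m)+\varrho\sum_i\chi_i(m)\chi_i(n)\Gamma_i(d), \tag{3.12}$$
where $\Gamma(d)=\gamma(d)\prod_j\Theta(d^{(j)}/P_j)$, the function $\Gamma_i$ is the same product without the factor $j=i$, and
$$X(m,n)=\eta\sum_i\chi_i(m)\,\Psi\Big(\frac{m+d^{(i)}}{P_i}\Big)\Gamma_i(d).$$
In this expansion we used (3.10). In particular, a term with $\chi_i(m)\chi_l(n)\ne0$ and $i<l$ vanishes, because it contains the factor $\Psi(m/P_l)=0$.

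We now replace the last sum in (3.12) by an admissible kernel. The function $\Gamma-\varrho\Gamma_i$ is positive definite, since $\varpi\ge\varrho\delta_0$. The functions $t\mapsto\chi_i(e^t)$ are orthogonal and have norms $\lesssim1$ in $H^1(\mathbb R)$, whose reproducing kernel is $\frac12e^{-|s-t|}$. By Bessel's inequality,
$$c_2\frac{\min\{m,n\}}{\max\{m,n\}}-\sum_i\chi_i(m)\chi_i(n)$$
is positive definite for an absolute constant $c_2$. It follows that
$$K_2(m,n)=\Gamma(d)\Big(1+c_2\frac{\min\{m,n\}}{\max\{m,n\}}\Big)+X(m,n)+X(n,m)$$
is positive definite, with diagonal $\lesssim1$.

For $m<n$, only the terms of $X(m,n)$ and $X(n,m)$ can have negative increments. The $i$-th term of either sum loses $\lesssim\eta\gamma(d)/(MP_i)$, and it can lose only where it is nonzero. By (3.10) and the supports of $\chi$ and $\Psi$, it is nonzero only if $d_i\ne0$ and $P_i/4\le m\le3MP_i$. So by (3.11), an absolute multiple $c_3K_1$ compensates for all these losses, and $K_2+c_3K_1$ is admissible.

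Now let $m=a_{ik}+j$ and $n=a_{lk'}+j$, with $i<l$ and $P_i/4\le j<P_i/2$. The digits of $d$ are $d_0=r_{lk'}-r_{ik}$, $d_i=-k$ and $d_l=k'$, and all the others are zero. By (3.10), $\Gamma_i(d)\gtrsim(1-O(M^{-3}))^M\gtrsim1$. Also $\chi_i(m)=\chi_i(m+1)=1$ and $m+d^{(i)}=j+r_{lk'}$. Since $\Psi$ has slope $2$ on $[\frac14,\frac34]$, the $i$-th term of $X(m,n)$ gains $2\eta\Gamma_i(d)/P_i$. Thus $K_2+c_3K_1$ satisfies (3.8) for these pairs.

**Step 4.** We construct the mapping.

Let $K$ be the sum of the kernels obtained in Steps 2 and 3. Raise its diagonal to a constant $\lesssim1$, and write $K(m,n)=\langle v_m,v_n\rangle$ in $\ell^2$. Then $\|v_{m+1}-v_{n+1}\|\le\|v_m-v_n\|$. Lemma 2.1 gives a nonexpansive $T_0$ with $T_00=0$ and $T_0v_n=v_{n+1}$.

Let $e_0,e_1,\dots,e'_1,e'_2,\dots$ be orthonormal, and let $\rho(t)=\min\{1,2-4t\}$. For $a\in E_i$ and $0\le j<P_i/2$ put
$$y_{a+j}=\rho(j/P_i)\,e_j+\sqrt{1-\rho(j/P_i)^2}\;e'_{a+j}.$$
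For all other $n$ put $y_n=e_n'$. The kernel $\langle y_m,y_n\rangle$ has negative increments only at the pairs in (3.8), and there it loses at most $8/P_i$. Take $\varepsilon^2=c_4/\log M$ with a small absolute constant $c_4>0$. Then the vectors $x_n=(v_n,\varepsilon y_n)$ have constant norm $R\lesssim1$, and $\|x_{m+1}-x_{n+1}\|\le\|x_m-x_n\|$.

The averages $z_j=M^{-2}\sum_{a\in E}x_{a+j}$ have the form
$$z_{-1}=(Z_{-1},\varepsilon\bar y),\qquad z_0=(Z_0,\varepsilon e_0),\qquad z_1=(Z_1,\varepsilon e_1),$$
where $\bar y=M^{-2}\sum_{a\in E}e'_{a-1}$. Define
$$T0=0,\quad Tx_n=x_{n+1},\quad Tz_0=(T_0Z_0,\varepsilon e_1),\quad Tz_{-1}=(T_0Z_{-1},\varepsilon M^{-2}e_0).$$
This mapping is nonexpansive. For pairs involving $z_0$ or $z_{-1}$ this can be checked in each component separately, using $\|\bar y\|=M^{-1}$, $\bar y\perp e_0$ and
$$\langle e_1,y_{n+1}\rangle=\langle e_0,y_n\rangle,\qquad\langle M^{-2}e_0,y_{n+1}\rangle=\langle\bar y,y_n\rangle .$$
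Extend $T$ to the whole space by Lemma 2.1. Then
$$\|Tz_{-1}-z_0\|\ge\varepsilon/2,\qquad\|z_1-z_0\|\ge\varepsilon,\qquad\|Tz_0-z_0\|\ge\varepsilon .$$

For the initial point $x_1$, the $z_j$ are means with respect to translates of $\mu$. So these three inequalities bound from below the left sides of (3.1), of (3.2) with a translate of $\sigma=\frac12(\mu*\delta_1-\mu)$, and of (3.3). By (c), (3.6) and (3.7), all three arguments of $\Phi$ are at most $6M^{-1/3}$. Choose the least sufficiently large $M=2^b$ with $6M^{-1/3}\le s$. Then $\varepsilon\gtrsim\Phi(s)$. □

We now answer the question of the Introduction.

**Corollary 3.1.** *Let $\mu_n,\nu_n$ be probability measures on $[0,\infty)$, and let $h>0$. Consider all nonexpansive semi-groups on bounded closed convex subsets $C$ of real Hilbert spaces.*

(1) *Property (1.1) holds for all of them if and only if $\Lambda_h(\mu_n)\to0$.*

(2) *The property $\sup_{x\in C}\|S_{\mu_n}x-S_{\nu_n}x\|\to0$ holds for all of them if and only if $\|\mu_n-\nu_n\|_*\to0$.*

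*For measures on the nonnegative integers and $h=1$, the same criteria hold for the iterates of single nonexpansive mappings.*

*Proof.* A common fixed point exists by Browder's theorem [15], so Theorem 3.1 gives sufficiency.

For necessity, choose for each $n$ a semi-group on a set $C_n$, and a point of $C_n$, attaining half of the relevant bound in Theorem 3.2. In (2) we use $\sigma=(\mu_n-\nu_n)/2$. Let these semi-groups act coordinatewise on
$$\Big\{(y_n):y_n\in C_n,\ \sum\|y_n\|^2\le1\Big\}.$$
This is a single nonexpansive semi-group which contains all the examples.

For single mappings, use Lemma 2.2 for sufficiency and $T=S(1)$ for necessity. □

**Corollary 3.2.** *Let $T$ be a nonexpansive self-mapping of a closed convex subset of a Hilbert space, with $Tp=p$. For every $x$ in that set and any $n$ distinct integers $k_1,\dots,k_n\ge0$,*
$$\Big\|T\Big(\frac1n\sum_jT^{k_j}x\Big)-\frac1n\sum_jT^{k_j+1}x\Big\|\lesssim\frac{\|x-p\|}{\sqrt{\log(n+1)}} .$$
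*This order is attained in $\ell^2$ for infinitely many $n$.*

*Proof.* Use Lemma 2.2 and (3.1), with $Q_1\le2/n$. The example in Theorem 3.3 has $n=M^2$. □

The means in [1, 4] are $\int_0^1S(ts)x\,ds$. The next corollary identifies the measures that can replace $ds$.

**Corollary 3.3.** *Let $\nu$ be a probability measure on $[0,\infty)$, let $\mu_t$ be its image under $s\mapsto ts$, and let $h>0$. The following are equivalent.*

(1) *For every nonexpansive semi-group on a bounded closed convex subset $C$ of a Hilbert space, $\sup_{x\in C}\|S(h)S_{\mu_t}x-S_{\mu_t}x\|\to0$ as $t\to\infty$.*

(2) *$\widehat\nu(\xi)\to0$ as $|\xi|\to\infty$.*

*Proof.* We have $\Lambda_h(\mu_t)=\sup_\xi|e^{\mathrm ih\xi/t}-1|\,\nu^*(\xi)\ge2|\widehat\nu(\pi t/h)|$. So (1) implies (2) by Corollary 3.1.

Assume (2). Trigonometric polynomials are dense in $L^1(\nu)$, so $\widehat{f\nu}$ vanishes at infinity for every $f\in L^1(\nu)$. The indicators of intervals form a totally bounded subset of $L^1(\nu)$. Hence $\nu^*(\xi)\to0$ as $|\xi|\to\infty$, and therefore $\Lambda_h(\mu_t)\to0$. □

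**Remark 3.1.** There are singular measures satisfying (2); see [14]. On the other hand, $\|\mu_t*\delta_h-\mu_t\|\to0$ as $t\to\infty$ means that translation of $\nu$ is continuous in total variation, and this forces $\nu$ to be absolutely continuous. So (1.3) is not necessary for (1.1).

**Remark 3.2.** Condition (1.4) is not sufficient for (1.1). Let $\mu_n$ be the translate by $n$ of the probability measure with density
$$\frac{1+\operatorname{sgn}(t)\cos\pi t}{2|t|\log n},\qquad1\le|t|\le n .$$
Then
$$|\widehat{\mu_n}(\xi)|=\frac1{\log n}\Big|\int_1^n\frac{\cos\xi t+\mathrm i\cos\pi t\,\sin\xi t}{t}\,dt\Big|\lesssim\frac{1+\log^+(1/|\xi|)}{\log n},$$
so (1.4) holds for every $h$. However, $\big|\int_{[n,\infty)}e^{\mathrm i\pi t}d\mu_n\big|\to\frac14$, and thus $\liminf\Lambda_1(\mu_n)\ge\frac12$. By Corollary 3.1, property (1.1) with $h=1$ fails for some nonlinear semi-group.
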